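# THE OPTIMAL FEASIBILITY FUNCTION FOR SAFE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise methods for safe reinforcement learning (RL) maximize return where safety is attainable and minimize a feasibility function elsewhere. We show that the choice of this function governs sample complexity, and we find the best choice. Suppose there are $A$ actions, infeasible states violate the constraint within $L$ steps, the initial distribution covers later states up to a factor $C$, and the policy class contains a minimizer of the feasibility function. For the constraint decay function (CDF), we determine the minimax cost of learning a safe policy at every discount factor, up to polynomial factors. We then prove that every time-consistent feasibility function, however nonlinear or discontinuous, has an intrinsic discount factor and obeys the corresponding lower bound. Every fixed feasibility function therefore requires $\exp(\Omega(L))$ samples. The optimum over all of them is $\exp\sqrt{8L\ln A\ln C}$, attained by a CDF whose effective horizon has order $\sqrt L$. Under deterministic dynamics, the CDF is optimal at every discount factor, while the cost value function can require exponentially many samples.

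## 1 INTRODUCTION

A controller in a safety-critical system must satisfy its constraint at every step of an unbounded run. Safe RL compresses this requirement into a feasibility function, which vanishes exactly where a policy stays safe forever. Common choices are the cost value function (CVF), the probability of violation, risk measures of cumulative cost, and the CDF.

Feasible policy iteration (FPI) (Yang et al., 2023) maximizes value inside the feasible region and minimizes the feasibility function outside it. With exact updates on a finite state space, all feasibility functions lead to the same region. Feasible policy optimization (FPO) (Anonymous) carries the scheme to infinite spaces, using a policy class and an expectation over initial states. It adopts the CDF, argues informally that the CDF is easier to estimate than the CVF, and relies on a bound on the number of steps to violation.

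This leaves a basic question open. Once states can only be sampled, how many samples does it take to become safe on the maximum feasible region, and which feasibility function makes that number smallest?

In this paper, we answer the question for learners whose only prior knowledge is a policy class containing a minimizer of the feasibility function. The table gives the cost of reaching violation rate $\epsilon$, omitting $\epsilon^{-2}$ and polynomial factors. The exponent $K_\gamma$ is explicit and is given in (2).

| Feasibility function | Stochastic dynamics | Deterministic dynamics |
|---|---|---|
| CDF with discount $\gamma$ | $A^{K_\gamma}$ | $\exp\sqrt{4L\ln A\ln C}$ |
| CDF with the best discount | $\exp\sqrt{8L\ln A\ln C}$ | $\exp\sqrt{4L\ln A\ln C}$ |
| Any time-consistent function | $\ge\exp\sqrt{8L\ln A\ln C}$ | $\ge\exp\sqrt{4L\ln A\ln C}$ |

The stochastic column is our main result. Its lower bounds hold for all algorithms, including randomized ones that return policies outside the class.

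## 2 RELATED WORK

**Safe RL with bounded step to violation** Thomas et al. (2021) assume that irrecoverable states fail within a bounded time. Under a stochastic version of this assumption, Malik et al. (2021) learn from a policy class with $A^{O(L)}$ samples and prove an $\Omega(A^L)$ lower bound. They assume neither coverage nor any particular behavior at infeasible states. We show that this behavior determines whether coverage helps.

**Policy search with exploratory starts** Kakade & Langford (2002) and Bagnell et al. (2003) use an exploratory initial distribution, and our coverage condition follows Munos (2003). For finite horizon $H$, Krishnamurthy et al. (2025) prove an exponential lower bound for agnostic policy learning. We borrow their device of hiding a combination lock behind distractor states and uninformative observations. The closest result is that of Li (2026), who obtains $\exp(\Theta(\sqrt H))$ for realizable classes under pushforward concentrability. The square-root phenomenon is thus due to Li. Theorem 4(a) is its counterpart for stationary safety problems, with the constant in the exponent determined. Our new contributions are the exact dependence on the discount, optimality among all feasibility functions, and the separation from the CVF. Our algorithm combines the backward construction of Bagnell et al., importance sampling as in Kearns et al. (1999), and multi-step improvement as in Efroni et al. (2018).

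**Choice of discount factor** Jiang et al. (2015) show that a shorter planning horizon can offset model error. Stationarity of preferences is classically linked to exponential discounting (Koopmans, 1960). Our intrinsic discount factor is in that spirit, but requires no continuity or independence axiom.

## 3 PRELIMINARIES

### 3.1 FEASIBLE REGION AND FEASIBILITY FUNCTION

Consider a Markov decision process with a Borel state space $\mathcal X$, an action set $\mathcal U$ of size $A$, and an initial distribution $d_{\rm init}$. Given a constraint function $h$, let $c_t=\mathbb I[h(x_t)>0]$, and let $N\in\{0,1,\dots,\infty\}$ be the first time at which $c_t=1$. Unless a start is specified, $x_0\sim d_{\rm init}$. Policies may depend on history.

The feasible region $\mathrm X^\pi$ consists of the states from which $N=\infty$ almost surely under $\pi$. The maximum feasible region $\mathrm X^*$ is the union of these sets over deterministic policies.

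For a law $\mu$ of the sequence $(c_t)_{t\ge0}$, let $\mathsf S\mu$ be the law of $(0,c_0,c_1,\dots)$.

**Definition 1** (Feasibility criterion). *A feasibility criterion is a map $\Phi$ from such laws to $[0,\infty)$ with two properties:*

1. *$\Phi(\mu)=0$ if and only if no violation occurs, almost surely.*
2. *(Time consistency) $\Phi(\mu)\le\Phi(\nu)$ implies $\Phi(\mathsf S\mu)\le\Phi(\mathsf S\nu)$.*

*Its feasibility function $F^\pi(x)$ is the value of $\Phi$ at the law generated by $\pi$ from $x$.*

Time consistency says that inserting one safe step preserves a comparison. A monotone Bellman recursion, as required in FPI, provides this. Examples include the CDF $\mathbb E[\gamma^N]$, the CVF $\mathbb E[\sum_t\gamma^tc_t]$, and the probability $\mathbb P(N<\infty)$. The expectations may also be replaced by conditional values-at-risk or essential suprema.

### 3.2 PROBLEM STATEMENT

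The learner is given a finite class $\Pi$ of deterministic stationary policies.

**Assumption 1** (Bounded step to violation). *From any state outside $\mathrm X^*$, every policy has $N\le L$ almost surely.*

**Assumption 2** (Coverage). *For all $\pi\in\Pi$ and $t\ge0$, $\ \mathbb P_\pi(x_t\in\cdot\,,\,N>t)\le C\,d_{\rm init}(\cdot)$.*

**Assumption 3** (Realizability). *Some $\pi^*\in\Pi$ satisfies $F^{\pi^*}(x)\le F^\pi(x)$ for every state $x$ and every deterministic policy $\pi$.*

Assumption 2 lets an expectation over initial states control later states. It concerns only the prefix before violation, but our hard instances satisfy it for all policies and entire trajectories. Assumption 3 implies $\mathrm X^{\pi^*}=\mathrm X^*$.

**Definition 2** ($\epsilon$-safe policy). *A policy $\pi$ is $\epsilon$-safe if*

$$\mathbb P_\pi(x_0\in\mathrm X^*,\,N\le t)\le\epsilon t\qquad\text{for all }t\ge1.\tag{1}$$

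For the CDF, (1) gives $\mathbb E[\mathbb I[x_0\in\mathrm X^*]F^\pi(x_0)]\le\epsilon\gamma/(1-\gamma)$. This is the constraint of FPO on the maximum feasible region, up to a tolerance.

The learner runs episodes from $d_{\rm init}$ and observes states and violation indicators. It is not given the dynamics, $h$, or $d_{\rm init}$. Each observed state counts as one sample.

Let $n_\Phi$ be the least budget with the following property: for every state space and every class with $|\Pi|\le A^L$, some learner returns an $\epsilon$-safe policy with probability at least $0.9$ on all instances satisfying Assumptions 1–3. Define $n_\Phi^{\rm det}$ in the same way for deterministic transitions.

Throughout, $A,C,L\ge2$ and $0<\epsilon\le1/(500CL^6)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors polynomial in $A$, $C$, $L$ and $\ln(1/\epsilon)$, uniformly in $\Phi$ and $\gamma$.

## 4 METHODS

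For $\gamma\in(0,1)$, put $\lambda=\ln(1/\gamma)$ and

$$\ell_\gamma=\min\Big\{L,\frac{\ln C}{\lambda}\Big\},\qquad K_\gamma=\frac{2\lambda L+\ell_\gamma\ln A}{2\lambda+\ln A}.\tag{2}$$

At the endpoints, set $\ell_0=0$ and $\ell_1=K_0=K_1=L$. Then $\ell_\gamma\le K_\gamma\le L$, and for $\gamma>0$,

$$A^{K_\gamma}=A^{\ell_\gamma}\gamma^{-2(L-K_\gamma)}.\tag{3}$$

### 4.1 BLOCK-WISE POLICY OPTIMIZATION

Write $\pi\oplus_b\bar\pi$ for the policy that follows $\pi$ for $b$ steps and then starts $\bar\pi$. Our algorithm has two stages.

1. **Backup.** Starting from any $\bar\pi\in\Pi$, repeatedly replace $\bar\pi$ by $\pi\oplus_b\bar\pi$. Here $b=\lceil\ell_\gamma\rceil+1$, and $\pi\in\Pi$ minimizes an estimate of the expected CDF.
2. **Screening.** Let $T=\lfloor L-K_\gamma\rfloor$. Keep each $\pi\in\Pi$ for which $\pi\oplus_{L+1-T}\bar\pi$ has nearly the smallest estimated probability of violating within $L+1$ steps.

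**Theorem 1.** *Let $\Phi$ be the CDF with discount $\gamma\in(0,1)$. Under Assumptions 1–3, the algorithm uses $\lesssim A^{K_\gamma}\epsilon^{-2}\ln(2|\Pi|)$ samples and returns a set $\widehat\Pi\subseteq\Pi$. With probability at least $0.9$, every member of $\widehat\Pi$ is $\epsilon$-safe, and $\widehat\Pi$ contains every $\pi\in\Pi$ with $\mathrm X^\pi=\mathrm X^*$.*

*Proof Sketch.* Prepending a block multiplies the excess CDF by at most $C\gamma^b<1$, apart from estimation error. Accuracy of order $\gamma^T$ costs $A^b\gamma^{-2T}$ samples and yields a backup policy that survives $T$ steps from feasible states. Screening covers the remaining steps at cost $A^{L-T}$. Equation (3) balances the two costs. Appendix A.1 gives the details. $\square$

Return can afterwards be maximized over $\widehat\Pi$ without any constraint.

### 4.2 LOWER BOUND FOR ALL FEASIBILITY FUNCTIONS

**Theorem 2.** *Every feasibility criterion $\Phi$ has an intrinsic discount factor $\gamma_\Phi\in[0,1]$, depending only on $\Phi$, such that*

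$$n_\Phi\ge\frac{A^{K_{\gamma_\Phi}-2}}{3\cdot10^6\,C^2L^7\epsilon^2}.$$

*For the CDF or the CVF with discount $\gamma$, we have $\gamma_\Phi=\gamma$.*

*Proof Sketch.* Compare a violation at step 1 with a lottery between steps 0 and 2 at odds $t:1$. The intrinsic discount is a value of $t$ at which the preference of $\Phi$ switches, or an endpoint if there is no switch. Time consistency makes the same exchange available at every later step.

We place these exchanges at infeasible states so that they cancel the observable effect of mistakes made at feasible states. The learner then sees no signal until it guesses about $\ell_\gamma$ consecutive optimal actions. It sees only a signal of size about $\gamma^{L-K_\gamma}$ until it guesses about $K_\gamma$ of them. Appendices A.2 and A.3 give the details. $\square$

### 4.3 THE OPTIMAL FEASIBILITY FUNCTION

**Theorem 3.** *The CDF with discount $\gamma\in(0,1)$ has $n_\Phi\asymp A^{K_\gamma}\epsilon^{-2}$. Over all feasibility criteria,*

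$$\inf_\Phi n_\Phi\asymp\epsilon^{-2}\exp\sqrt{8L\ln A\ln C},$$

*and this order is attained by the CDF with discount*

$$\gamma^*=\exp\Big(-\sqrt{\frac{\ln A\ln C}{2L}}\Big).\tag{4}$$

*For fixed $A$ and $C$, any criterion chosen independently of $L$ has $n_\Phi\ge\exp(\Omega(L))$.*

*Proof.* The first claim combines Theorems 1 and 2.

Put $a=\ln A$, $\kappa=\ln C$ and $s=aK_\gamma$. By (3), $s\le a\kappa/\lambda+2\lambda L$, and the right side equals $\sqrt{8a\kappa L}$ at $\gamma^*$.

Conversely, if $K_\gamma<L$, then $0<\gamma<1$ and $\ell_\gamma=\kappa/\lambda$. Hence

$$s=a\kappa/\lambda+2\lambda(L-K_\gamma)\ge\sqrt{8a\kappa(L-K_\gamma)}.$$

Squaring gives $s^2+8\kappa s\ge8a\kappa L$, which also holds when $K_\gamma=L$. Thus $s\ge\sqrt{8a\kappa L}-4\kappa$ for every $\gamma\in[0,1]$, and Theorem 2 gives the lower bound.

Finally, $K_\gamma\ge2\lambda L/(2\lambda+a)$ for $\gamma\in(0,1)$, and $K_0=K_1=L$. This proves the last claim. $\square$

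### 4.4 DETERMINISTIC DYNAMICS

Without transition noise there are no lotteries to exchange. A CDF minimizer then postpones the first violation as long as possible. A CVF minimizer may instead accept an early violation to avoid several later ones.

**Theorem 4.**

*(a) Every criterion satisfies $n^{\rm det}_\Phi\gtrsim\epsilon^{-2}\exp\sqrt{4L\ln A\ln C}$. The CDF attains this order at every $\gamma\in(0,1)$.*

*(b) If $L\ge7$ and $\gamma^L\ge0.1$, the CVF with discount $\gamma$ has $n_\Phi^{\rm det}\ge0.3\,A^{0.3L-2}$. This holds even when all states after a violation are observed and covered.*

*Proof Sketch.* A CDF minimizer is optimal for survival over every finite horizon, so we can use blocks of varying lengths. The lower bound in (a) involves consequential decisions only at feasible states, where all criteria agree. For (b), states that pass through one violation to regain feasibility conceal the learner's mistakes. Appendix A.4 gives the details. $\square$

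## 5 IMPLICATIONS

**Q1 Is the CDF preferable to the CVF?** Theorems 3 and 4 show that no criterion improves on a suitably discounted CDF by more than polynomial factors. Under deterministic dynamics with $\gamma^L\ge0.1$, the CDF is subexponential in $L$ and the CVF is exponential. The hard instance resembles the Swimmer behavior reported in the FPO paper, where a policy passes through a violating pose to lower its cumulative cost.

**Q2 How should the safety discount be chosen?** FPO identifies feasible states with the threshold $0.1$, which Assumption 1 justifies when $\gamma^L>0.1$. For $C\ge10$, this choice gives $K_\gamma=L$ under stochastic dynamics, the largest possible exponent. Equation (4) instead prescribes $1/(1-\gamma)$ of order $\sqrt L$.

**Q3 Why learn the feasible region at all?** With only a policy class, no criterion has polynomial sample complexity. A class that also represents the region removes the obstacle.

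**Proposition 1.** *Suppose Assumptions 1–3 hold and the learner is also given a finite class $\mathcal O$ of sets with $\mathrm X^*\in\mathcal O$. Then $O(AC^2L^2\epsilon^{-2}\ln(2|\Pi||\mathcal O|))$ samples suffice to find an $\epsilon$-safe policy with probability at least $0.9$.*

The proof, in Appendix A.5, is the familiar invariance argument for barrier certificates.

## 6 CONCLUSION

We determined the sample complexity of learning a safe policy with the CDF at every discount factor. We also proved that a CDF with effective horizon of order $\sqrt L$ is optimal among time-consistent feasibility functions.

These are worst-case statistical results for finite action sets, in which each criterion is granted a class containing its own minimizer. They do not assert that the CDF is the only optimal criterion. They also do not bound computation, the subsequent search for return, or the behavior of FPO's gradient implementation.

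## REFERENCES

Anonymous. Feasible policy optimization for safe reinforcement learning. Manuscript.

J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

T. C. Koopmans. Stationary ordinal utility and impatience. *Econometrica*, 1960.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

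D. Malik, A. Pacchiano, V. Srinivasan, and Y. Li. Sample efficient reinforcement learning in continuous state spaces: A perspective beyond linearity. arXiv:2106.07814, 2021.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

G. Thomas, Y. Luo, and T. Ma. Safe reinforcement learning by imagining the near future. *NeurIPS*, 2021.

Y. Yang, Z. Zheng, S. E. Li, W. Xu, J. Liu, X. Zhan, and Y.-Q. Zhang. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.

## A PROOFS

### A.1 PROOF OF THE UPPER BOUND

Put $\xi=\epsilon/(4C)$ and $J_0=d_{\rm init}(\mathcal X\setminus\mathrm X^*)$.

**Lemma 1** (Block evaluation). *Fix $b\ge1$, a policy $\bar\pi$, a cost $Y\in[0,1]$ determined by a finite trajectory, and $\eta,\delta\in(0,1)$. From $\lceil10A^b\eta^{-2}\ln(2|\Pi|/\delta)\rceil$ episodes, one can estimate $\mathbb E_{\pi\oplus_b\bar\pi}[Y]$ within $\eta/2$ for all $\pi\in\Pi$, with probability at least $1-\delta$. On this event, the empirical minimizer is $\eta$-optimal.*

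*Proof.* Play $b$ uniform actions and then follow $\bar\pi$. The variable

$$A^b\,\mathbb I[u_t=\pi(x_t)\text{ for all }t<b]\,Y$$

is an unbiased estimate. It lies in $[0,A^b]$ and has second moment at most $A^b$. By Bernstein's inequality, the mean of $n$ copies errs by more than $\eta/2$ with probability at most $2\exp(-n\eta^2/(10A^b))$. Take a union bound over $\Pi$. $\square$

For a set $\Omega$, let $\operatorname{exit}(\pi,\Omega)=\mathbb P_\pi(x_0\in\Omega,\,x_1\notin\Omega)$.

**Lemma 2.** *If $\Omega$ contains no violating state and $\pi\in\Pi$, then $\mathbb P_\pi(x_0\in\Omega,\,N\le t)\le tC\operatorname{exit}(\pi,\Omega)$.*

*Proof.* On this event, the trajectory first leaves $\Omega$ in a transition $s\to s+1$ with $s<t$ and $N>s$. By Assumption 2, each $s$ contributes at most $C\operatorname{exit}(\pi,\Omega)$. $\square$

**Lemma 3** (Screening). *Let $0\le T\le L$ and suppose that*

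$$\mathbb P_{\bar\pi}(x_0\in\mathrm X^*,\,N\le T)\le\xi/C.\tag{5}$$

*Let $J(\pi)$ be the probability of $N\le L+1$ under $\pi\oplus_{L+1-T}\bar\pi$, and let $|\widehat J-J|\le\xi/2$ on $\Pi$. Then $\widehat\Pi=\{\pi:\widehat J(\pi)\le\min\widehat J+2\xi\}$ has the two properties in Theorem 1.*

*Proof.* By Assumption 1, $N\le L+1$ whenever $x_0$ or $x_1$ lies outside $\mathrm X^*$. Thus

$$J(\pi)\ge J_0+\operatorname{exit}(\pi,\mathrm X^*)\qquad\text{for every }\pi\in\Pi.$$

If $\mathrm X^\pi=\mathrm X^*$, then $\pi$ almost surely stays in $\mathrm X^*$ when started there. Assumption 2 and (5) give $J(\pi)\le J_0+\xi$. Since $\pi^*$ is such a policy,

$$J_0-\xi/2\le\min\widehat J\le J_0+3\xi/2.$$

Every $\pi\in\Pi$ with $\mathrm X^\pi=\mathrm X^*$ is therefore retained. Every retained policy has $J(\pi)\le J_0+4\xi$, hence $\operatorname{exit}(\pi,\mathrm X^*)\le\epsilon/C$. Lemma 2 gives (1). $\square$

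*Proof of Theorem 1.* Let $T=\lfloor L-K_\gamma\rfloor$. If $\ell_\gamma=L$, then $T=0$ and every policy satisfies (5), so we skip the backup stage.

Otherwise, $\lambda=\ln C/\ell_\gamma>\ln2/L$. Set

$$b=\lceil\ell_\gamma\rceil+1,\qquad\zeta=\frac{\xi\gamma^T}{2C},\qquad m=\Big\lceil\frac{\ln(1/\zeta)}\lambda\Big\rceil.$$

Then $C\gamma^b\le\gamma$ and $m\le1+L+L\log_2(2C/\xi)$.

Choose any $\bar\pi_0\in\Pi$. For $k=0,\dots,m-1$, apply Lemma 1 to $\bar\pi_k$ with cost $\gamma^{\min\{N,(k+1)b\}}$ and accuracy $\eta=\zeta/m$. Prepend the empirical minimizer to obtain $\bar\pi_{k+1}$. Define

$$F_k(x)=\mathbb E_{\bar\pi_k}[\gamma^{\min\{N,kb\}}\mid x_0=x],\qquad e_k=\mathbb E_{x\sim d_{\rm init}}[F_k(x)-F^{\pi^*}(x)].$$

Assumption 3 gives $F_k\ge F^{\bar\pi_k}\ge F^{\pi^*}$ pointwise. In round $k$, the expected cost of the candidate $\pi^*\oplus_b\bar\pi_k$ exceeds $\mathbb E[F^{\pi^*}(x_0)]$ by

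$$\gamma^b\,\mathbb E_{\pi^*}\big[\mathbb I[N>b]\,(F_k-F^{\pi^*})(x_b)\big]\le\gamma^bCe_k\le\gamma e_k.$$

The first inequality uses Assumption 2 and the nonnegativity of the integrand. Therefore $e_{k+1}\le\gamma e_k+\zeta/m$. Since $e_0\le1$, we get $e_m\le\gamma^m+\zeta\le2\zeta$.

Because $F^{\pi^*}$ vanishes on $\mathrm X^*$,

$$\mathbb P_{\bar\pi_m}(x_0\in\mathrm X^*,\,N\le T)\le\gamma^{-T}e_m\le\xi/C.$$

Thus (5) holds. One more application of Lemma 1, with $\eta=\xi$, supplies the estimates for Lemma 3.

Divide the failure probability $0.1$ equally among the applications of Lemma 1. Their number and their episode lengths are polynomial. By (3), the remaining factors satisfy $A^b\gamma^{-2T}\le A^{K_\gamma+2}$ and $A^{L+1-T}\le A^{K_\gamma+2}$. $\square$

### A.2 CONSTRUCTION OF HARD INSTANCES

A *latent system* has a phase $\varphi\in\mathbb Z_P$ and a type from a finite set $\mathcal Z$. The initial phase is uniform and independent of the initial type, and the phase increases by one at each step. An unknown key $\theta$ specifies a *correct action* $\theta_\varphi$ at each phase. The policy $\pi_\theta$ always plays this action, and $\Pi=\{\pi_\theta\}_\theta$. The constraint function takes the values $\pm1$.

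To *lift* the system, add a counter $y\in\mathbb Z_M$ that starts independently and uniformly and increases by one at each step. The state shown to the learner is $(\varphi,\psi(s,y))$, where $s$ is the type and $\psi:\mathcal Z\times\mathbb Z_M\to\{1,\dots,|\mathcal Z|M\}$ is an unknown bijection.

The lift is a fully observed Markov decision process, and it is deterministic whenever the latent system is. Our coverage bounds will hold for each initial phase and for policies that know the type. They pass to the lift by conditioning on the initial counter.

A *blind* learner observes only phases and violation indicators.

**Lemma 4** (Labels are uninformative). *Let $G$ be a set of feasible phase–type pairs, independent of $\theta$, with initial mass at least $10L\epsilon$. Suppose that a wrong action in $G$ forces a violation within $L$ steps. If $n$ samples suffice to learn an $\epsilon$-safe policy with probability $0.9$ on all lifts, then a blind learner with at most $n$ episodes can guess $\theta_\varphi$ with probability at least $0.8$. Here $\varphi$ is a revealed phase, drawn from the initial law conditioned on $G$.*

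*Proof.* Draw $\psi$ uniformly and run the learner. Apply its output to an independent initial state conditioned on $G$. By (1) with $t=L$, an $\epsilon$-safe policy acts correctly there with probability at least $0.9$. The action is therefore correct with probability at least $0.81$.

Draw the initial counters of the $n$ episodes and of the test state in advance. For large $M$, their pairwise cyclic distances all exceed $n$ with probability at least $0.99$. Conditional on this event, no argument of $\psi$ occurs twice. Each label is then uniform among the unused labels, independently of the latent history. A blind learner can simulate these labels itself, and its success probability is at least $0.8$. $\square$

We next describe hard instances by polynomials. Identify a law $p$ on $\{0,1,\dots,\infty\}$ with the generating function $\sum_{j<\infty}p(j)z^j$. Let $\Phi(p)$ be the value of $\Phi$ when violation begins at a time drawn from $p$ and continues forever.

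A *gadget* is a nonzero real polynomial $D$ that is either a monomial $z^j$ or satisfies $D(1)=0$. Write

$$D=|D|\,(p-q),$$

where $|D|$ is the sum of the positive coefficients, and $p$ and $q$ are the normalized positive and negative parts. For a monomial, $q$ is the point mass at $\infty$. Call $D$ *valid* if $\Phi(q)\le\Phi(p)$. Definition 1 gives three facts:

- Every monomial $z^j$ is valid.
- If $D(1)=0$, then $D$ or $-D$ is valid.
- If $D$ is valid, so is $zD$.

**Definition 3** (Design). *A design is a finite list of valid gadgets $D_g$ with weights $v_g(i)\ge0$, for $0\le i<L$, such that:*

- *(D1) $v_g(i)>0$ implies $i+\deg D_g\le L-1$.*
- *(D2) $v_g(i)\le Cv_g(i')$ whenever $i'\le i$.*
- *(D3) Some monomial gadget has $v_g(0)=1$.*

*Its responses are $\Delta_i=z^i\sum_gv_g(i)D_g$ for $i<L$, and $\Delta_L=0$. Its size and information are*

$$V=\sum_{g,i}v_g(i)|D_g|,\qquad I=\sum_{i=1}^LA^{-i}\|\Delta_i-\Delta_0\|_1^2,$$

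*where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.*

**Lemma 5.** *A design with $V\le1/(80L^2\epsilon)$ implies*

$$n_\Phi\ge\frac1{20000\,L^3\epsilon^2I}.$$

*If all its gadgets are monomials, the same bound holds for $n_\Phi^{\rm det}$.*

*Proof.* **Construction.** Take period $P=L$, keys $\theta\in\mathcal U^L$, and $\alpha=10L\epsilon$. Then $\alpha V\le1/(8L)$. The types have the following initial masses.

| Type | Mass |
|---|---|
| $B_0$ | $1/2$ |
| $B_j$, for $1\le j\le L$ | $1/(8L)$ |
| $(g,i)$, for $v_g(i)>0$ | $\alpha v_g(i)\lvert D_g\rvert$ |
| $B_\infty$ | $3/8-\alpha V\ge1/4$ |

Only $B_0$ violates the constraint. The types $B_0$ and $B_\infty$ are absorbing, and every other $B_j$ moves to $B_{j-1}$. Let $p_g,q_g$ be the two laws of $D_g$. The remaining transitions are:

- From $(g,i)$ with $i\ge1$, the correct action leads to $(g,i-1)$, which exists by (D2). A wrong action leads to $B_{i+j}$ with $j\sim q_g$.
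- From $(g,0)$, the next type is $B_j$. Here $j\sim q_g$ after the correct action and $j\sim p_g$ after a wrong one.

Let $\tau$ be the time of the first wrong action, capped at $L$. Starting from $(g,i)$,

$$N=i+1+j,\qquad j\sim p_g\ \text{ if }\tau=i,\qquad j\sim q_g\ \text{ otherwise}.\tag{6}$$

**Assumptions.** The type $B_\infty$ and the types with monomial gadgets are feasible. By (D1), every other type violates within $L$ steps under every policy. This proves Assumption 1.

From a state of type $(g,i)$, a deterministic policy produces the law $\mathsf S^{i+1}p_g$ or $\mathsf S^{i+1}q_g$, and $\pi_\theta$ produces the latter. Actions at the other types have no effect. Validity and time consistency therefore give Assumption 3.

At time $t$, type $(g,i)$ can be reached only from the initial type $(g,i+t)$, so (D2) covers it. For $1\le j\le L$, the mass at $B_j$ is at most $1/(8L)+\alpha V\le2/(8L)$. The mass at $B_\infty$ grows by at most $\alpha V$, and the mass at $B_0$ is at most $1$. Since $C\ge2$, Assumption 2 holds for every policy.

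**Information.** By (D3), Lemma 4 applies with $G$ consisting of one monomial type $(g,0)$ at all phases. A blind learner receives no information about its type before a violation, and nothing changes afterwards. We may therefore let it see the phase, submit $L$ actions, and receive $N\in\{0,\dots,L,\infty\}$.

By (6), the law $\nu_\tau$ of $N$ has generating function equal to a fixed polynomial plus $\alpha z\Delta_\tau$. Including the atom at $\infty$, this gives $\|\nu_i-\nu_0\|_1\le2\alpha\|\Delta_i-\Delta_0\|_1$. Every outcome has probability at least $1/(8L)$, so

$$D_{KL}(\nu_0\|\nu_i)\le\sum_j\frac{(\nu_0(j)-\nu_i(j))^2}{\nu_i(j)}\le32L\alpha^2\|\Delta_i-\Delta_0\|_1^2.$$

Draw $\theta$ uniformly. Consider a reference experiment in which every episode returns an independent draw from $\nu_0$. Its transcript is independent of $\theta$. In that experiment, each episode has $\tau=i$ with probability at most $A^{-i}$, and the final guess is correct with probability $1/A$.

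By the chain rule, the divergence of the reference experiment from the true one is at most $32nL\alpha^2I$. Pinsker's inequality gives

$$0.8\le\tfrac12+\sqrt{16nL\alpha^2I}.$$

Substituting $\alpha=10L\epsilon$ proves the bound. If every gadget is a monomial, all transitions are deterministic. $\square$

### A.3 PROOF OF THE LOWER BOUND

*Proof of Theorem 2.* We first construct weights for an arbitrary $\gamma\in[0,1]$, with the convention $0^0=1$. We then choose $\gamma$ so that the gadgets can be made valid.

**Weights.** Write $K=K_\gamma$ and set

$$\ell=\max\{0,\lfloor\ell_\gamma\rfloor-2\},\qquad k=\max\{0,\lfloor K\rfloor-2\},\qquad T=L-1-k,\qquad\sigma=2CL^2\gamma^T.$$

Then $0\le\ell\le k\le L-2$ and $T\ge1$. If $\ell\ge1$, then $\ell\le\ell_\gamma(1-1/L)$. In all cases, therefore,

$$\gamma^\ell\ge C^{-1+1/L}.\tag{7}$$

Let $Q_m=\sum_{0\le j<m}\gamma^{m-1-j}z^j$, so that $z^m=\gamma^m+(z-\gamma)Q_m$. For $0\le i\le k$, put $m_i=\max\{\ell-i,0\}$ and

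$$\beta_i=\sigma\gamma^{m_i}-\sum_{j=T}^{L-2-i}\gamma^j,\qquad R_i^+=\sigma Q_{m_i},\qquad R_i^-=\sum_{j=T}^{L-2-i}Q_j.$$

Let $E_t=(1-z)(z-t)$. All weights are zero for $i>k$. For $i\le k$, they are as follows.

| Gadget | Weight at $i$ |
|---|---|
| $z^T$ | $1$ |
| $1-z$ | $\beta_i$ |
| $z^jE_\gamma$ | coefficient of $z^j$ in $R_i^+$ |
| $-z^jE_\gamma$ | coefficient of $z^j$ in $R_i^-$ |

Gadgets whose weights all vanish are omitted.

**Conditions (D1)–(D3).** Condition (D3) is immediate. For (D1), note that $i+1\le i+T\le L-1$, and that a nonzero coefficient of $R_i^\pm$ has $j\le L-3-i$.

For (D2), the weight of $z^T$ and the coefficients of $R_i^-$ are nonnegative and nonincreasing in $i$. The coefficient of $z^j$ in $R_i^+$ lies in $[\sigma/C,\sigma]$ for $i<\ell-j$, by (7), and is zero afterwards. Finally, the sum subtracted in $\beta_i$ is at most $L\gamma^T\le\sigma\gamma^\ell/(2L)$. Using (7) and $1-1/(2L)\ge2^{-1/L}\ge C^{-1/L}$, we obtain

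$$\sigma\ge\beta_i\ge\sigma\gamma^\ell\Big(1-\frac1{2L}\Big)\ge\frac\sigma C.$$

This proves (D2).

Since $|{\pm E_t}|=1+t\le2$ for $t\in[0,1]$, the size satisfies

$$V\le L\,(1+\sigma+2L\sigma+2L^2)\le6CL^4.$$

Our standing bound on $\epsilon$ thus gives $V\le1/(80L^2\epsilon)$.

**Cancellation.** For $i\le k$, the weighted sum of the gadgets is

$$z^T+(1-z)\big[\beta_i+(z-\gamma)(R_i^+-R_i^-)\big]=z^T+(1-z)\Big[\sigma z^{m_i}-\sum_{j=T}^{L-2-i}z^j\Big].$$

Telescoping the last sum and multiplying by $z^i$ gives

$$\Delta_i=z^{L-1}+\sigma z^{\max\{i,\ell\}}(1-z)\qquad(i\le k).$$

Hence $\|\Delta_i-\Delta_0\|_1$ is zero for $i\le\ell$, at most $4\sigma$ for $\ell<i\le k$, and at most $1+2\sigma$ for $i>k$. Summing geometric series,

$$I\le32\sigma^2A^{-\ell-1}+4A^{-k-1}.$$

We have $A^{-k-1}\le A^{2-K}$. We also have $\gamma^{2T}A^{-\ell-1}\le A^{2-K}$. This is trivial if $\gamma=0$ or $K<2$. Otherwise, it follows from $T\ge L-K$, $\ell+1\ge\ell_\gamma-2$, and (3). Therefore

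$$I\le129\,C^2L^4A^{2-K}.\tag{8}$$

**Intrinsic discount.** Let $\mathcal T_\pm=\{t\in[0,1]:\pm E_t\text{ is valid}\}$. These two sets cover $[0,1]$ and depend only on $\Phi$.

*Case 1: $0\in\mathcal T_-$.* Take $\gamma_\Phi=0$. Then $\sigma=\beta_i=0$ and $R_i^+=0$. The only gadgets used are $z^T$ and $-z^jE_0$, and these are valid.

In the remaining cases, $-E_0=-z(1-z)$ is invalid. It follows that $-(1-z)$ is invalid, so $1-z$ is valid and $0\in\mathcal T_+$.

*Case 2: $1\in\mathcal T_+$.* Take $\gamma_\Phi=1$, so that $\ell=k=L-2$. Both $R_i^+$ and $R_i^-$ are supported on $j<L-2-i$. On that range, the coefficients of $R_i^+$ equal $\sigma\ge2L$, and those of $R_i^-$ are at most $L$.

Replace $(R_i^+,R_i^-)$ by $(R_i^+-R_i^-,0)$. The new coefficients lie in $[\sigma/2,\sigma]$ on the same range, so (D1)–(D3) still hold. The responses are unchanged and the size does not increase. The only gadgets used are $z^T$, $1-z$ and $z^jE_1$, and these are valid.

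*Case 3: $1\notin\mathcal T_+$.* Both sets are nonempty. Since $[0,1]$ is connected, their closures share a point, which we call $\gamma_\Phi$.

Keep the weights for $\gamma=\gamma_\Phi$, but replace the gadgets $\pm z^jE_\gamma$ by $\pm z^jE_{t_\pm}$ with $t_\pm\in\mathcal T_\pm$. All gadgets are now valid, and (D1)–(D3) and the size bound still hold. As $t_\pm\to\gamma_\Phi$, the responses converge to those computed above. By (8), we can choose $t_\pm$ so that $I\le130\,C^2L^4A^{2-K}$.

In each case, Lemma 5 gives the claimed bound.

For the CDF or CVF with discount $\gamma\in(0,1)$, a gadget $D$ is valid exactly when $D(\gamma)\ge0$. Thus $\mathcal T_+=[0,\gamma]$ and $\mathcal T_-=[\gamma,1]$, which gives $\gamma_\Phi=\gamma$. $\square$

### A.4 PROOFS FOR DETERMINISTIC DYNAMICS

Put $a=\ln A$, $\kappa=\ln C$ and $\Lambda=\sqrt{4a\kappa L}$.

*Proof of the upper bound in Theorem 4(a).* Under deterministic dynamics, a CDF minimizer maximizes $N$ from every state. It therefore minimizes $\mathbb P(N\le t\mid x_0=x)$ for all $t$ and $x$.

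Let $m=\lceil\Lambda/(2\kappa)\rceil$. For $0\le j<m$, set $b_j=\lceil(\Lambda-2\kappa j)/a\rceil$ and $H_j=b_j+\dots+b_{m-1}$, and set $H_m=0$. Then

$$H_0\ge\int_0^{\Lambda/(2\kappa)}\frac{\Lambda-2\kappa y}a\,dy=L.$$

Choose any $\bar\pi_m\in\Pi$. For $j=m-1,\dots,0$, obtain $\bar\pi_j$ by prepending a block of length $b_j$ to $\bar\pi_{j+1}$. Select the block by Lemma 1, with cost $\mathbb I[N\le H_j]$ and accuracy $\eta_j=\xi C^{-j-1}/m$.

Let $e_j=\mathbb P_{\bar\pi_j}(N\le H_j)-\mathbb P_{\pi^*}(N\le H_j)$. The corresponding difference is nonnegative at every initial state. Comparing with the candidate $\pi^*$, as in Appendix A.1, gives $e_j\le Ce_{j+1}+\eta_j$, with $e_m=0$. Hence $e_0\le\xi/C$.

Since $\pi^*$ never violates from $\mathrm X^*$, the policy $\bar\pi_0$ satisfies (5) with $T=L$. Lemma 3 then applies with a screening block of length one. The sample bound follows from $A^{b_j}C^{2j}\le Ae^\Lambda$. $\square$

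*Proof of the lower bound in Theorem 4(a).* Let $\rho=2\kappa/a$. For real $t\ge0$, let $r(t)\ge0$ solve $r(r+\rho)=2\rho t$. The function $r$ is increasing, and

$$t-r(t)=\frac{r(t)(r(t)-\rho)}{2\rho}.\tag{9}$$

Put $\omega(t)=A^{(r(t)-r(L-1))/2}$. Give the gadget $z^j$ the weight $\omega(i+j)$ at index $i$ if $i+j\le L-1$ and $i\le r(i+j)$. All other weights are zero. Conditions (D1) and (D3) hold, and $V\le L^2$.

To check (D2), suppose the weight at $i$ is positive and $i'<i$. Write $t=i+j$ and $t'=i'+j$, so that $t-r(t)\le j$. By (9), the positive part of $t-r(t)$ is nondecreasing in $t$. Thus $t'-r(t')\le j$, and the weight at $i'$ is positive.

If $r(t)\ge\rho$, then (9) gives $r(t-r(t))=r(t)-\rho$. Since $t'\ge j\ge t-r(t)$, it follows that $r(t')\ge r(t)-\rho$. The same inequality is trivial if $r(t)<\rho$. Therefore $\omega(t)/\omega(t')\le A^{\rho/2}=C$, which proves (D2).

The polynomial $\Delta_0-\Delta_i$ is the sum of $\omega(t)z^t$ over the integers $0\le t<L$ with $i>\min\{t,r(t)\}$. By (9), $r(t)\le\max\{\rho,t\}$, so each such $t$ has $r(t)\le i+\rho$. Hence

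$$\|\Delta_i-\Delta_0\|_1^2\le L^2C^2A^{i-r(L-1)},\qquad I\le L^3C^2A^{-r(L-1)}.$$

Finally, $r(t)\ge\sqrt{2\rho t}-\rho/2$ gives

$$a\,r(L-1)\ge\sqrt{4a\kappa(L-1)}-\kappa\ge\Lambda-a-2\kappa.$$

Thus $I\le AC^4L^3e^{-\Lambda}$. Monomials are valid for every criterion, so Lemma 5 completes the proof. $\square$

*Proof of Theorem 4(b).* Take period $P=\lfloor0.3L\rfloor\ge2$, so that $\gamma^P\ge0.1^{0.3}>1/2$. Call one pass through the phases a *round*. The key $\theta\in\mathcal U^{P-1}$ specifies the correct actions at phases $0,\dots,P-2$, where a correct action preserves the type. Violations occur only at phase $P-1$, where actions have no effect and all policies in $\Pi$ play one fixed action. The system is as follows.

| Type | Mass $\times11$ | After a wrong action | Violates at phase $P-1$ | Type in the next round |
|---|---|---|---|---|
| good | 1 | lost | no | safe |
| decoy | 1 | safe | no | good |
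| climb | 1 | late | yes | good |
| late | 1 | late | no | lost |
| lost | 4 | lost | yes | lost |
| safe | 3 | safe | no | safe |

**Assumptions.** The feasible types are good, decoy and safe. The others violate within $2P-1\le L$ steps, so Assumption 1 holds.

Under any policy and at any time, the scaled masses of the six types are at most $2,1,1,2,8,6$, respectively. Thus Assumption 2 holds with constant $2$, including after violations.

The policy $\pi_\theta$ has zero CVF at feasible types. From type climb, it incurs a single violation at the end of the round. A wrong action instead incurs a violation at the end of every later round, which multiplies the cost by $\gamma^P/(1-\gamma^P)\ge1$. Actions have no effect at types late and lost. Hence Assumption 3 holds.

**Information.** Lemma 4 applies with $G$ consisting of type good at phases $0,\dots,P-2$, whose mass is at least $1/22\ge10L\epsilon$.

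Define a reference system in which type good is replaced by lost at the start of an episode's second round. The first round may be partial. In this system, the violation patterns at successive round ends are as follows.

| First round | good | decoy | climb |
|---|---|---|---|
| No wrong action | $000\ldots$ | $011\ldots$ | $111\ldots$ |
| Some wrong action | $111\ldots$ | $000\ldots$ | $011\ldots$ |

These three types have equal mass, and the patterns of the other types do not depend on actions. A blind learner's actions before the first round end are independent of its type. Its transcript in the reference system is therefore independent of $\theta$.

Couple the true and reference systems. Their observations agree unless the learner plays the entire key during the second round of some episode. For uniform $\theta$, this has probability at most $nA^{-(P-1)}$. Lemma 4 gives

$$0.8\le\tfrac12+nA^{-(P-1)},$$

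so $n\ge0.3A^{P-1}\ge0.3A^{0.3L-2}$. $\square$

### A.5 PROOF OF THE POLYNOMIAL BOUND

*Proof of Proposition 1.* Remove the violating states from each $\Omega\in\mathcal O$. This leaves $\mathrm X^*$ unchanged, and membership can still be evaluated on samples. Define

$$J(\pi,\Omega)=d_{\rm init}(\mathcal X\setminus\Omega)+2CL\operatorname{exit}(\pi,\Omega).$$

The ratio $J/(2CL)$ is the expectation of a one-step cost in $[0,1]$. Lemma 1 with $b=1$, together with a union bound over $\mathcal O$, finds an $\epsilon$-minimizer $(\hat\pi,\hat\Omega)$ within the stated budget.

By Assumption 1 and Lemma 2, $d_{\rm init}(\Omega\setminus\mathrm X^*)\le CL\operatorname{exit}(\pi,\Omega)$. Thus

$$J(\pi,\Omega)\ge J_0+d_{\rm init}(\mathrm X^*\setminus\Omega)+CL\operatorname{exit}(\pi,\Omega).$$

Since $J(\pi^*,\mathrm X^*)=J_0$, the last two terms sum to at most $\epsilon$ at $(\hat\pi,\hat\Omega)$. Applying Lemma 2 again gives, for every $t\ge1$,

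$$\mathbb P_{\hat\pi}(x_0\in\mathrm X^*,\,N\le t)\le d_{\rm init}(\mathrm X^*\setminus\hat\Omega)+tC\operatorname{exit}(\hat\pi,\hat\Omega)\le\epsilon t.\qquad\square$$
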